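# On Private High Dimensional Contextual Bandits: Minimax Regret in $\ell_1$-Geometry and the Role of the Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Liang, Liang, Wang, Yao and Zhang (2022) study generalized linear contextual bandits under joint differential privacy (JDP), with $\ell_1$-bounded parameters, a margin condition and an eigenvalue condition. They state a regret bound that is polylogarithmic in the horizon $T$ and the dimension $d$. We show that no algorithm attains this bound, and we determine the minimax regret of their model up to logarithmic factors. For linear and logistic rewards it is
$$\min\{T^{3/5},d\}+\min\{T,\sqrt{T/\varepsilon},d^{2/3}/\varepsilon\}.$$
The rate depends on the smoothness of the link, although the link is known and its slopes are bounded above and below. For links with $\gamma$-Hölder derivative, the worst-case regret over long horizons is $d^{\max\{1,(2+\gamma)/(1+3\gamma)\}}+d^{2/3}/\varepsilon$. Thus $\gamma=1/2$ is a sharp threshold, and a leaky ReLU costs $d^2$ where a linear link costs $d$.

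## 1 Introduction

In a contextual bandit, a learner sees the features of a user, chooses an arm and observes the reward of that arm. Features and rewards are often sensitive. JDP requires that they have little influence on the arms given to other users (Shariff and Sheffet, 2018).

Han et al. (2022) apply their private online Frank–Wolfe method to this problem in high dimension. They adopt margin and eigenvalue conditions like those of Bastani and Bayati (2020), but replace sparsity by a bound on the $\ell_1$ norm. They also allow any link whose slope lies between two positive constants. We ask what regret is achievable under these assumptions. Table 1.1 summarizes the answer.

**Table 1.1.** Regret up to logarithmic factors. The last three rows are matching upper and lower bounds.

| Result | Setting | Regret |
|---|---|---|
| Han et al. (2022), Thm. 4.3 | this model | $1/\varepsilon^2$ (refuted by Theorem 3.1) |
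| Bastani and Bayati (2020) | dense linear, no privacy | $d^2$ |
| Chen et al. (2025) | no margin condition | $d^2\sqrt T+d^{5/2}/\varepsilon$ |
| Corollary 4.1(a) | linear or logistic link | $\min\{T^{3/5},d\}+\min\{T,\sqrt{T/\varepsilon},d^{2/3}/\varepsilon\}$ |
| Corollary 4.1(b) | worst link (leaky ReLU) | $\min\{T^{3/5},d^{4/5}T^{1/5},d^2\}+\min\{T,\sqrt{T/\varepsilon},d/\sqrt\varepsilon+d^{2/3}/\varepsilon\}$ |
| Corollary 4.1(c) | worst link with $\gamma$-Hölder derivative, $\gamma\le\frac12$, $T\ge d^6/\varepsilon$ | $d^{(2+\gamma)/(1+3\gamma)}+d^{2/3}/\varepsilon$ |

### 1.1 Our Contributions

**Case of smooth links.** We prove a lower bound that holds for every link and loses no logarithmic factors. We match it whenever the derivative of the link is $\frac12$-Hölder. The cost of privacy stops growing at $d^{2/3}/\varepsilon$.

**Case of rough links.** The eigenvalue condition lets a learner estimate the parameters from contexts where the best arm is clear, and use the estimate near the decision boundary. We show that a single corner in the link obstructs this transfer. The resulting rates, and the threshold at $\gamma=1/2$, also hold without privacy.

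**A matching algorithm.** We split the error of a private estimator into two parts. One is small at almost every context, and the other lies in a small $\ell_1$ ball. The second part is learned by exploring near the decision boundary. The algorithm takes exponential time, and its purpose is to show that the lower bounds are tight.

### 1.2 Other Related Work

**Bandits with a margin:** For dense linear rewards, Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020) obtain regret $\tilde O(d^3)$ and $\tilde O(d^2)$. Song and Zhou (2022) obtain the optimal $d\log T$ in low dimension, under further regularity of the contexts. The exponent $3/5$ corresponds to the classification rate of Audibert and Tsybakov (2007) for entropy exponent two. We use their idea of placing a hypercube near the boundary, which Rigollet and Zeevi (2010) brought to bandits.

**Private bandits:** Chakraborty et al. (2024) treat sparse linear rewards. Chen et al. (2025) and Sarmasarkar (2026) treat generalized linear rewards without a margin condition. Luu (2026) determines the regret for finitely many contexts. None of these gives the rates above.

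**Techniques:** Hiding a non-smooth functional by matching moments is due to Lepski et al. (1999) and Cai and Low (2011). Related smoothness thresholds occur in functional estimation (Koltchinskii and Li, 2023). Our privacy lower bound uses the coupling method of Acharya et al. (2021). The algorithm builds on Maurey's sampling argument, successive elimination (Perchet and Rigollet, 2013), private selection by pairwise tests (Bun et al., 2019) and propose-test-release (Dwork and Lei, 2009).

## 2 Preliminaries

**Notations.** Throughout, $d,T\ge2$, $0<\delta\le\varepsilon\le1$ and $\Lambda=\log(2dT/\delta)$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the number of arms and the constants in the assumptions. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

### 2.1 Generalized Linear Bandits

The records $(X_t,y_{t,1},\dots,y_{t,K})\in[-1,1]^{d+K}$ are i.i.d., with
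$$\mathbb E[y_a\mid X]=f^*(X,a):=\zeta(X^\top\theta_a^*),\qquad \|\theta_a^*\|_1\le1.$$
In round $t$ the learner sees $X_t$, plays $a_t$ and observes $y_{t,a_t}$. Let $\operatorname{gap}(x,a)=\max_{a'}f^*(x,a')-f^*(x,a)$. The regret is $\sum_t\operatorname{gap}(X_t,a_t)$. For a policy $\pi$ we write $\operatorname{reg}(\pi)=\mathbb E\operatorname{gap}(X,\pi(X))$.

The following are Assumptions 4.1–4.4 of Han et al. (2022), except that we allow the link to have corners.

**Assumption 2.1 (Arms and Eigenvalue).** The arms are partitioned into $K_{\rm opt}$ and $K_{\rm sub}$. For $a\in K_{\rm sub}$, almost surely $X^\top\theta_a^*<\max_{a'}X^\top\theta_{a'}^*-h_{\rm sub}$. For $a\in K_{\rm opt}$, the set
$$U_a=\{x:x^\top\theta_a^*>\max_{a'\ne a}x^\top\theta_{a'}^*+h_{\rm sub}\}$$
satisfies $\mathbb P(X\in U_a)\ge u$ and $\mathbb E[XX^\top\mid X\in U_a]\succeq\lambda I$.

**Assumption 2.2 (Margin).** Suppose $\|\theta_a-\theta_a^*\|_1\le\ell$ for all $a\in K_{\rm opt}$. Then for every $t>0$, the two largest of the values $X^\top\theta_a$, $a\in K_{\rm opt}$, differ by at most $t$ with probability at most $\nu t$.

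**Assumption 2.3 (Link).** The link $\zeta:[-1,1]\to[-1,1]$ is known. Its difference quotients lie in $[\mu,\beta]$, where $\mu>0$.

For $\gamma>0$, a link is *$\gamma$-regular* if $\zeta'$ is $\gamma$-Hölder with a fixed constant. Every link is called $0$-regular. Linear and logistic links are $\frac12$-regular.

### 2.2 Differential Privacy

**Definition 2.1 (JDP).** An algorithm is $(\varepsilon,\delta)$-JDP if, for any two record sequences that differ only in round $t$ and any event $\mathcal E$ determined by $a_{t+1},\dots,a_T$, the two probabilities satisfy $\mathbb P(\mathcal E)\le e^\varepsilon\mathbb P'(\mathcal E)+\delta$.

We use the following standard facts (Dwork and Roth, 2014; Tropp, 2012).

- Given $N$ candidates and a loss of sensitivity $s$, the exponential mechanism is $\varepsilon$-DP. With probability $1-\alpha$, its output has loss within $(2s/\varepsilon)\log(N/\alpha)$ of the minimum.
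- For a statistic of sensitivity $s$, Laplace noise of scale $s/\varepsilon$ gives $\varepsilon$-DP. For $\ell_2$ sensitivity $s$ and $\varepsilon<1$, Gaussian noise of standard deviation $s\sqrt{2\log(2/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP.
- (Matrix Chernoff.) If $\phi_1,\dots,\phi_n\in\mathbb R^p$ are i.i.d. with $\|\phi_i\|_2^2\le d$ and $\mathbb E\phi_i\phi_i^\top\succeq\lambda_0I$, then $\sum_i\phi_i\phi_i^\top\succeq(n\lambda_0/2)I$ with probability at least $1-pe^{-n\lambda_0/(8d)}$.

## 3 Lower Bounds

Let $\mathfrak R_\zeta$ be the minimax expected regret of $(\varepsilon,\delta)$-JDP algorithms for the link $\zeta$. The worst case is taken over instances with
$$K=2,\quad h_{\rm sub}=\tfrac1{10},\quad u=\tfrac25,\quad\lambda=\tfrac1{100},\quad\ell=\tfrac1{32},\quad\nu=16.\tag{3.1}$$

### 3.1 The Hard Instances

Let $d_0$ be the largest power of $4$ that is at most $d-1$, so $d_0\ge d/4$. Let $g_1,\dots,g_{d_0}$ be the rows of $(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes\log_4d_0}$. They are orthogonal sign vectors.

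Choose a power of four $b\le d_0$ and split $[d_0]$ into consecutive blocks $B_1,B_2,\dots$ of size $b$. Each column of $\mathbf 1\mathbf 1^\top-2I_4$ sums to $2$, so
$$\bar g_i=b^{-1/2}\sum_{j\in B_i}g_j$$
is also a sign vector.

Fix $m\le d_0/b$, $0<h\le1/8$ and $|z_0|\le1/8$. A context is $X=(X_0,W,W')$, where $W'$ consists of $d-1-d_0$ independent uniform signs. There are two kinds of context.

- With probability $1-h$ it is *easy*: $W$ is uniform on $\{g_j\}$ and, independently, $X_0$ is uniform on $\{\pm\frac12,\pm1\}$.
- With probability $h$ it is *hard*: $W$ is uniform on $\{\bar g_1,\dots,\bar g_m\}$ and, independently, $X_0/2$ is uniform on $[z_0-h/4,z_0+h/4]$.

For $z=(z_1,\dots,z_{d_0})$ with $\|z\|_2\le1/8$, put
$$\theta_1^*=\Big(0,\ d_0^{-1}\sum_jz_jg_j,\ 0\Big),\qquad\theta_2^*=(\tfrac12,0,0).$$
Then $X^\top\theta_1^*$ equals $z_j$ when $W=g_j$, and equals $\bar z_i:=b^{-1/2}\sum_{j\in B_i}z_j$ when $W=\bar g_i$. Given $X$, the rewards are independent signs with the required means.

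**Lemma 3.1.** Every such instance satisfies Assumptions 2.1 and 2.2 with the constants (3.1), and $\|\theta_a^*\|_1\le1/2$.

### 3.2 Arbitrary Links

Define
$$\Phi=\min\{T^{3/5},d\}+\min\{T,\sqrt{T/\varepsilon},d^{2/3}/\varepsilon\}.$$

**Theorem 3.1 (Lower Bound for Every Link).** Every link satisfies $\mathfrak R_\zeta\gtrsim\Phi$.

**Remark 3.1.** For $d=T$, $\varepsilon=1$ and the identity link, the regret is $\Omega(T^{3/5})$. This contradicts Theorem 4.3 of Han et al. (2022), applied with failure probability $1/T$. Our parameters also satisfy their interior-point condition.

Their Lemma B.1 infers dimension-free strong convexity in $\ell_1$ from the eigenvalue condition. But a uniform sign vector $v$ has $\mathbb E(X^\top v)^2\le d=\|v\|_1^2/d$, so this modulus is always $O(1/d)$. Our theorems do not contradict their results on stochastic convex optimization.

### 3.3 Rough Links

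For $0\le\gamma\le1/2$, put $D=d^{(2+\gamma)/(1+\gamma)}$, $M=d^{(2+\gamma)/(1+3\gamma)}$ and
$$\Psi_\gamma=\underbrace{\min\{T^{3/5},\ d^{(4+2\gamma)/5}T^{(1-2\gamma)/5},\ M\}}_{\Psi'}+\underbrace{\min\{T,\ \sqrt{T/\varepsilon},\ \sqrt{D/\varepsilon}+d^{2/3}/\varepsilon\}}_{\Psi''}.$$

The function $\psi(t)=2t-|t|^{1+\gamma}$ maps $[-1,1]$ onto $[-3,1]$ with slopes in $[\frac12,\frac72]$. Let $\zeta_\gamma$ be its inverse, restricted to $[-1,1]$. This link is $\gamma$-regular, and $\zeta_0(z)=\max\{z,z/3\}$ is a leaky ReLU.

**Theorem 3.2 (Lower Bound for Rough Links).** We have $\mathfrak R_{\zeta_\gamma}\gtrsim\Psi_\gamma/\log^4d$ for all $T$ if $\gamma=0$, and for $T\ge d^3$ if $0<\gamma<1/2$.

In the proof, the mean rewards at the easy contexts of a block are drawn from one of two priors. The priors share many moments, so easy contexts do not reveal which was used. Yet they give different means to $z_j$, because the link is rough. A hard context magnifies that difference by $\sqrt b$.

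**Remark 3.2.** The proof uses only the slope bounds and the values of the link on a finite grid. So for $\gamma=0$ it also applies to a differentiable link, obtained by rounding the corner at a scale that depends on $d$ and $T$. Moreover, when $\varepsilon=1$ neither proof uses privacy. The first terms of $\Phi$ and $\Psi_\gamma$ are therefore lower bounds for all algorithms.

## 4 A Matching Private Algorithm

Fix any number of arms, any constants in the assumptions, and a $\gamma$-regular link with $0\le\gamma\le1/2$. Let $\alpha=(dT)^{-4}$ and $\omega=\mu h_{\rm sub}$. Set
$$n_1=\lceil C_1\Lambda^8(D+d^{4/3}/\varepsilon)\rceil,\qquad w_n=C_2\Lambda\Big(\sqrt{\frac dn}+\frac d{n\varepsilon}\Big),\qquad R_n=\max\{w_n,\ C_2\Lambda(D/n)^{(1+\gamma)/2}\}.$$
The constant $C_3$ below, then $C_2$, then $C_1$ are chosen sufficiently large.

**Definition 4.1.** A set of arms $A\supseteq K_{\rm opt}$ and vectors $(\tilde\theta_a)_{a\in A}$ form an *$(R,w)$-pilot* if each $a\in A$ has a vector $v_a$ with $\|v_a\|_1\le R$ and
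$$\mathbb P_X\big(|X^\top(\tilde\theta_a+v_a-\theta_a^*)|>w\big)\le\alpha.$$
A deterministic policy $\pi$ is *well-conditioned* if $\mathbb E[XX^\top\mathbf 1\{\pi(X)=a\}]\succeq(\lambda u/16)I$ for all $a\in K_{\rm opt}$.

For example, $A=[K]$ and $\tilde\theta=0$ form a $(1,0)$-pilot.

> **Algorithm 1: Private Elimination around a Pilot.** Stop after $T$ rounds.
> 1. $\pi\leftarrow\text{Eliminate}(\min\{T,n_1\},[K],0,1,0)$.
> 2. $(\pi,A)\leftarrow\text{Repair}(n_1,\pi)$.
> 3. For $n=n_1,2n_1,4n_1,\dots$, set $\tilde\theta\leftarrow\text{Fit}(n,\pi,A)$ and then $\pi\leftarrow\text{Eliminate}(n,A,\tilde\theta,R_n,w_n)$.

The first argument of each subroutine is the number of rounds it uses.

### 4.1 Elimination

$\text{Eliminate}(n,A,\tilde\theta,R,w)$ takes $w\le R\le1$ and aims for the accuracy
$$h=\min\Big\{R,\ \max\big\{w,\ (R^2/n)^{1/5},\ (R^2/(n\varepsilon))^{1/4}\big\}\Big\}.\tag{4.1}$$
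Let clip denote truncation to $[-1,1]$. Let $\mathcal F(\tilde\theta,R,\Delta)$ be the finite class of functions
$$(x,a)\mapsto\zeta(\operatorname{clip}(x^\top(\tilde\theta_a+v_a))),$$
where each $v_a$ is an average of $\lceil2(R/\Delta)^2\log(2/\alpha)\rceil$ elements of $\{0,\pm Re_1,\dots,\pm Re_d\}$.

Put $\Delta_j=2^{-j}R$, $S_0(x)=A$ and $\hat f_0(x,a)=\zeta(\operatorname{clip}(x^\top\tilde\theta_a))$. Given $\hat f_j$, define
$$S_{j+1}(x)=\Big\{a\in S_j(x):\hat f_j(x,a)\ge\max_{a'\in S_j(x)}\hat f_j(x,a')-20\beta\Delta_j\Big\}.$$
For $j=1,\dots,\lfloor\log_2(R/h)\rfloor$, play uniformly from $S_j(X_t)$ for $N_j=\lfloor nh^2/(2\Delta_j^2)\rfloor$ rounds. Then choose $\hat f_j\in\mathcal F(\tilde\theta,R,\Delta_j)$ by the exponential mechanism with loss $\max_g\sum_i\xi_i(f,g)$. The maximum is over the same class, the sum is over these $N_j$ rounds, and
$$\xi_i(f,g)=\mathbf 1\{|f-g|>8\beta\Delta_j\}\operatorname{sign}(g-f)\Big(y_{i,a_i}-\frac{f+g}2\Big),\tag{4.2}$$
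with $f,g$ evaluated at $(X_i,a_i)$. This loss has sensitivity $4$.

Return the policy $\pi$ that plays the first arm of the last set, and use it in the remaining rounds.

**Lemma 4.1.** Suppose the input is an $(R,w)$-pilot and $h\ge T^{-1/2}$. With probability $1-O(\Lambda\alpha)$:

- the values $\operatorname{reg}(\cdot)$ of the policies played in the $n$ rounds sum to $O(\Lambda^3nh^2)$;
- $\operatorname{reg}(\pi)\le C\Lambda^3h^2$;
- if $40\beta R<\omega$, then $\pi$ is well-conditioned.

### 4.2 Repair

Let $\eta=C\Lambda^3h^2$ be the bound on $\operatorname{reg}(\pi)$ after Step 1. This policy may not be well-conditioned, since mistakes of probability $1/d$ can remove a whole direction.

For $f\in\mathcal F(0,1,\omega/(16\beta))$, let $\pi_f(x)=a$ if $f(x,a)>f(x,a')+\omega/2$ for all $a'\ne a$. If there is no such arm, let $\pi_f(x)=\pi(x)$. For nonempty $A\subseteq[K]$, put
$$\mathcal M(f,A)=\{x:\pi_f(x)\ne\pi(x)\text{ or }\pi(x)\notin A\}.$$
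$\text{Repair}(n,\pi)$ plays $\pi$ for $n$ rounds. It selects $(f,A)$ by the exponential mechanism with the loss
$$\max\Big\{\#\{i:X_i\in\mathcal M(f,A)\}-\frac{10n\eta}\omega,\ \ \max_{a\in A}\frac1d\Big[\frac{n\lambda u}4-\lambda_{\min}\Big(\sum_{i:\pi_f(X_i)=a}X_iX_i^\top\Big)\Big]\Big\},$$
which has sensitivity $1$. It returns $(\pi_f,A)$.

**Lemma 4.2.** Suppose $n=n_1$ and $\operatorname{reg}(\pi)\le\eta$. With probability $1-O(\alpha)$, we have $A=K_{\rm opt}$, the policy $\pi_f$ is well-conditioned, and $\operatorname{reg}(\pi_f)\lesssim\eta$.

### 4.3 Fitting

Extend $\zeta$ affinely to $[-2,2]$, with slopes $\zeta'(\pm1)$ if $\gamma>0$ and slope $\mu$ if $\gamma=0$. Extend it by constants beyond that interval, and let $\Xi$ be an antiderivative.

$\text{Fit}(n,\pi,A)$ plays $\pi$ for $n$ rounds, whose records form a dataset $\mathcal D$. Let $\phi_i\in\mathbb R^{d|A|}$ contain $X_i$ in the block of arm $a_i$ and zeros elsewhere, with $\phi_i=0$ if $a_i\notin A$. Let $\hat\theta(\mathcal D)$ minimize the convex function
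$$\mathcal L_{\mathcal D}(\theta)=\sum_i\big[\Xi(\phi_i^\top\theta)-y_{i,a_i}\phi_i^\top\theta\big].$$
If there is no unique minimizer, put $\hat\theta(\mathcal D)=0$.

A dataset is *unstable* if changing one record can move $\hat\theta$ by more than $\sigma=C_3\sqrt d/n$ in $\ell_2$. Add Laplace noise of scale $2/\varepsilon$ to the Hamming distance from $\mathcal D$ to the unstable datasets. If the result exceeds $2\log(2/\delta)/\varepsilon$, return $\hat\theta(\mathcal D)+Z$, where $Z\sim N(0,8\sigma^2\Lambda\varepsilon^{-2}I)$. Otherwise return $0$.

**Lemma 4.3.** Suppose $n\ge n_1$, $A=K_{\rm opt}$ and $\pi$ is well-conditioned. With probability $1-O(\alpha)$, the output is an $(R_n,w_n)$-pilot.

### 4.4 Guarantees

**Theorem 4.1 (Privacy Guarantee).** Algorithm 1 is $(\varepsilon,\delta)$-JDP.

**Theorem 4.2 (Regret Bound).** For a $\gamma$-regular link, Algorithm 1 has expected regret $\tilde O(\Psi_\gamma)$.

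**Corollary 4.1 (Minimax Regret).**

(a) Every $\frac12$-regular link has $\mathfrak R_\zeta=\tilde\Theta(\Phi)$.

(b) Every link has $\mathfrak R_\zeta=\tilde O(\Psi_0)$, and $\mathfrak R_{\zeta_0}=\tilde\Theta(\Psi_0)$.

(c) For $0\le\gamma\le\frac12$ and $T\ge d^3$, we have $\mathfrak R_{\zeta_\gamma}=\tilde\Theta(\Psi_\gamma)$. For $T\ge d^6/\varepsilon$, this is $\tilde\Theta(d^{(2+\gamma)/(1+3\gamma)}+d^{2/3}/\varepsilon)$.

## 5 Conclusions

Without sparsity, the margin and eigenvalue conditions give regret polylogarithmic in $T$ only at a polynomial price in $d$. Over long horizons, privacy contributes $d^{2/3}/\varepsilon$, and the statistical term ranges from $d$ to $d^2$ according to the link. Our bounds match at all horizons for smooth links and for the worst link. For $0<\gamma<1/2$ we have proved tightness only when $T\ge d^3$. We do not know whether the rates can be attained in polynomial time.

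## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 3.1

Orthogonality gives $\|\theta_1^*\|_1\le\sqrt{d_0}\|\theta_1^*\|_2=\|z\|_2\le1/8$. On easy contexts, $|X^\top(\theta_1^*-\theta_2^*)|\ge1/8$, and the sign of $X_0$ determines the better arm. So each $U_a$ contains all easy contexts with one sign of $X_0$. This event has probability at least $7/16$.

Condition on that event, and put $Q=\mathbb E(v_0X_0+v^\top W)^2$. Since $\operatorname{Var}X_0=1/16$, we have $|v_0|\le4\sqrt Q$. Since $\mathbb EWW^\top=I$, we have $\|v\|_2\le\sqrt Q+|v_0|\le5\sqrt Q$. Thus $Q\ge(v_0^2+\|v\|_2^2)/41$. The signs $W'$ are centered and independent, so the eigenvalue condition holds with $\frac7{16}\cdot\frac1{41}>\frac1{100}$.

Now move each parameter by at most $1/32$ in $\ell_1$. On easy contexts, $|X^\top(\theta_1-\theta_2)|\ge1/16$. On hard contexts, $X_0$ is uniform on an interval of length $h$, and its coefficient has absolute value at least $7/16$. For $t<1/16$ it follows that
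$$\mathbb P(|X^\top(\theta_1-\theta_2)|\le t)\le h\cdot\frac{2t}{7h/16}\le5t.$$
For larger $t$, the bound $16t$ is trivial. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.1.** Consider two laws of a record, with the same context law and with conditionally independent sign rewards. Suppose they differ only in the mean of $y_1$, on a set of contexts of probability at most $q$. On that set let the two means be $\zeta(z),\zeta(z')$, where $|z|,|z'|\le1/8$ and $|z-z'|\le2h$.

There is a constant $c_0>0$ such that, if $nqh\min\{h,\varepsilon\}\le c_0$, the two values of $\mathbb P(a_t=1\mid X_t=x)$ differ by at most $1/10$. This holds for every JDP algorithm, every $t\le n$ and every $x$.

*Proof.* Both means are at distance at least $7\mu/8$ from $\pm1$. The Kullback–Leibler divergence of the first $t-1$ records is therefore $O(nqh^2)$. Pinsker's inequality handles the case $h\le\varepsilon$.

Otherwise, couple these records so that at most $\beta nqh$ of them differ in expectation. Changing one record changes the probability of $a_t=1$ by at most $e^\varepsilon-1+\delta\le3\varepsilon$. The total change is at most $3\beta nqh\varepsilon$. ∎

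Fix $n\le T$ and $h\le1/8$. Take $b=1$, $z_0=0$ and $m=\min\{d_0,\lfloor(8h)^{-2}\rfloor\}$. Let $z_i=\sigma_ih$ for $i\le m$, with independent uniform signs $\sigma_i$, and let the other $z_i$ be zero.

Flipping $\sigma_i$ affects only contexts with $W=g_i$. They have probability at most $1/d_0+h/m\lesssim1/d+h^3$. Lemma A.1 therefore applies if
$$n(1/d+h^3)\,h\min\{h,\varepsilon\}\le c.\tag{A.1}$$
At a hard context, the algorithm then plays the worse arm with probability at least $0.45$, on average over the signs. Each such mistake costs at least $3\mu h/4$, and hard contexts have probability $h$. The average regret is thus $\Omega(nh^2)$.

For a small constant $c'$, both of the following choices satisfy (A.1):

- $n=T$ and $h=c'\min\{T^{-1/5},\sqrt{d/T}\}$;
- $n=\min\{T,\lceil d^{4/3}/\varepsilon\rceil\}$ and $h=c'\min\{1,(n\varepsilon)^{-1/4}\}$.

For the second choice we used $(n\varepsilon)^{3/4}\le2d$. The two choices give the two terms of $\Phi$. ∎

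### A.3 Proof of Theorem 3.2

Let $L=\lceil\log_2d\rceil+5$ and let $J+L\sim\operatorname{Bin}(2L,1/2)$. Write $\mathbb E_\pm$ for expectation conditional on $(-1)^J=\pm1$. Both parities have probability $1/2$, so
$$\mathbb E_\pm F(J)=\mathbb EF(J)\pm\mathbb E[(-1)^JF(J)].$$
The last term is a finite difference of order $2L$. It vanishes on polynomials of degree below $2L$.

**Lemma A.2.** Let $0<s\le1/L$.

(a) $\mathbb E_\pm\psi(sJ)=\mathbb E\psi(sJ)\pm\vartheta s^{1+\gamma}$, where $L^{-1/2}\lesssim\vartheta\le1$.

(b) Draw $J$, and then $k$ independent signs with mean $sJ$. Let $\mathrm{TV}_k$ be the total variation distance between the laws of these signs under the two parities. If $k\sim\operatorname{Bin}(n,q)$ and $nqs^2L^2\le1$, then $\mathbb E\,\mathrm{TV}_k\le1/(10d)$.

*Proof.* (a) We have $\vartheta=-\mathbb E[(-1)^J|J|^{1+\gamma}]$. For a constant $c_\gamma>0$,
$$|x|^{1+\gamma}=c_\gamma\int_0^\infty(1-\cos tx)\,t^{-2-\gamma}dt.$$
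Also $\mathbb E[(-1)^J\cos tJ]=\sin^{2L}(t/2)$. Hence
$$\vartheta=c_\gamma\int_0^\infty\sin^{2L}(t/2)\,t^{-2-\gamma}dt.$$
This decreases in $L$ and equals $1/2$ at $L=1$. The interval $|t-\pi|\le L^{-1/2}$ contributes $\Omega(L^{-1/2})$.

(b) With respect to uniform signs, the two densities are $\mathbb E_\pm\prod_{i\le k}(1+sJy_i)$. Expand their difference in the orthonormal monomials $\prod_{i\in S}y_i$. The coefficient is zero if $|S|<2L$, and at most $2(sL)^{|S|}$ in absolute value otherwise. Therefore
$$\mathrm{TV}_k^2\le\sum_{p\ge2L}\binom kp(sL)^{2p}.$$
Since $\mathbb E\binom kp\le(nq)^p/p!$, we get $\mathbb E\,\mathrm{TV}_k^2\le2/(2L)!\le4^{-L}$. Jensen's inequality gives the claim. ∎

We may assume that $d$ exceeds a large constant, since otherwise $\Psi_\gamma\lesssim\Phi$.

**Parameters.** Take $n=T$ if $\gamma=0$, and $n=\min\{T,\lfloor M^3\rfloor\}$ otherwise. For a small constant $c_1$, set
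$$s_0=\min\{d^{-1/2},\sqrt{d/n}\},\qquad s=c_1s_0/L,\qquad r=\sqrt d\,s_0^{1+\gamma}.$$
Let $m\in\{1,4,16,\dots\}$ be minimal subject to $m\ge\min\{(nr^3)^{2/5},(n\varepsilon r^2)^{1/2}\}$. Since $r\le1$ and $nr^2\le d^2$, we have $m\le4d^{4/5}\le d_0$. Put
$$b=d_0/m,\qquad h=\sqrt b\,\vartheta s^{1+\gamma},\qquad z_0=\sqrt b\,\mathbb E\psi(sJ).$$
Then $L^{-2}r/\sqrt m\lesssim h\le c_1r/\sqrt m$. By the choice of $m$,
$$\frac{nh^2\min\{h,\varepsilon\}}m\le c_1^2,\qquad nh^2\gtrsim L^{-4}\min\Big\{nr^2,\ \max\big\{n^{3/5}r^{4/5},\ r\sqrt{n/\varepsilon}\big\}\Big\}.\tag{A.2}$$

We also need $h\ge19sL$. For $\gamma=0$ this follows from $h/s\gtrsim d^{1/10}/\sqrt L$. For $\gamma>0$ we have $d^3\le n\le M^3$ and $r^2=d^{2+\gamma}/n^{1+\gamma}$, so $nr^3\ge1$. Then (A.2) gives
$$L^4nh^2\gtrsim d^{(4+2\gamma)/5}n^{(1-2\gamma)/5}\ge d^{1+2(1-2\gamma)/5}.\tag{A.3}$$
Since $n(sL)^2\le d$, the requirement holds for large $d$.

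**The prior.** Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. For $j\in B_i$, draw $J_j$ independently from the law of $J$ conditional on $(-1)^J=\sigma_i$, and set $z_j=\psi(sJ_j)$. Then arm 1 has mean reward $sJ_j$ at $g_j$. Also $\|z\|_2\le3sL\sqrt{d_0}\le1/8$.

Given $\sigma_i$, the variable $\bar z_i\in[-1/8,1/8]$ has mean $z_0+\sigma_ih$. In particular $|z_0|,h\le1/8$, so the instance is valid. The conditional variance of $\bar z_i$ is at most $9s^2L^2$. By Chebyshev's inequality, the event
$$\mathcal G_i=\{|\bar z_i-z_0-\sigma_ih|\le h/2\}$$
has probability at least $0.9$.

**The signs cannot be learned.** Fix $t\le n$ and condition on a hard context $X_t$ with $W=\bar g_i$. Call $a_t$ *wrong* if it is arm 2 when $\sigma_i=1$, or arm 1 when $\sigma_i=-1$.

Consider a modified experiment in which arm 1 has mean $\zeta_\gamma(z_0)$ at all hard contexts with $W=\bar g_i$. In it, given the contexts, the past records depend on $\sigma_i$ only through $b$ groups of rewards at easy contexts, one for each $j\in B_i$. These groups are independent given $\sigma_i$. Apply Lemma A.2(b) with $q\le1/d_0$ and sum over the groups. The laws of the past under $\sigma_i=\pm1$ are then within $1/10$ in total variation.

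So in the modified experiment, $a_t$ is wrong with probability at least $0.45$. It is wrong and $\mathcal G_i$ holds with probability at least $0.35$.

For each fixed $(\sigma,z)$ in $\mathcal G_i$, Lemma A.1 compares the modified and true experiments, with $q=h/m$. Its condition holds by (A.2). In the true experiment, therefore, $a_t$ is wrong and $\mathcal G_i$ holds with probability at least $1/4$. The loss on this event is at least $\mu h/4$. Hence $\mathfrak R_{\zeta_\gamma}\gtrsim nh^2$.

**The rate for $\gamma=0$.** Here $r=\min\{1,d/\sqrt T\}$. Up to the factor $L^{-4}$, (A.2) gives both $\Psi'$ and $\min\{T,d^2,\sqrt{T/\varepsilon},d/\sqrt\varepsilon\}$. The latter is $\Omega(\Psi'')$ when $\varepsilon\ge d^{-2/3}$. For smaller $\varepsilon$ we have $d/\sqrt\varepsilon\le d^{2/3}/\varepsilon$, and Theorem 3.1 gives $\Psi''$.

**The rate for $\gamma>0$.** The middle expression in (A.3) is $\Omega(\Psi')$. Moreover,
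$$\sqrt{D/\varepsilon}\le Dd^{-2/3}+d^{2/3}/\varepsilon,\qquad Dd^{-2/3}=d^{1+(1-2\gamma)/(3+3\gamma)}.\tag{A.4}$$
The last quantity is at most the right side of (A.3). Together with Theorem 3.1, this accounts for $\Psi''$. ∎

## Appendix B: Proofs of Section 4

We assume that $T$ exceeds a large constant, since the regret bound is trivial otherwise. In particular $dK\alpha\le\lambda u/4$. Arms in $K_{\rm sub}$ have gap above $\omega$, so Assumption 2.2 gives
$$\mathbb P\big(0<\operatorname{gap}(X,a)\le t\text{ for some }a\big)\lesssim t.\tag{B.1}$$

### B.1 Proof of Lemma 4.1

**Lemma B.1.** For an $(R,w)$-pilot and $w\le\Delta\le R$, the class $\mathcal F=\mathcal F(\tilde\theta,R,\Delta)$ satisfies $\log(|\mathcal F|/\alpha)\lesssim\Lambda^2R^2/\Delta^2$. It contains a function $f^\circ$ with
$$\mathbb P\Big(\max_{a\in A}|f^\circ(X,a)-f^*(X,a)|>2\beta\Delta\Big)\le2K\alpha.$$

*Proof.* The size bound follows by counting. Write $v_a$ as the mean of a random element of $\{0,\pm Re_1,\dots,\pm Re_d\}$, and let $v_a'$ average the prescribed number of independent copies. For each $x$, Hoeffding's inequality gives $\mathbb P(|x^\top(v_a'-v_a)|>\Delta)\le\alpha$. By Fubini's theorem, some fixed $v_a'$ satisfies the same bound for random $X$. Combine this with Definition 4.1 and take a union bound over the arms. ∎

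**Lemma B.2.** In phase $j$, put $t=2\beta\Delta_j$ and $\Gamma=\log(|\mathcal F|/\alpha)$. Let $(X,a)$ have the law used in this phase. With probability $1-2\alpha$,
$$\mathbb P_{X,a}(|\hat f_j-f^*|>5t)\lesssim\frac\Gamma{N_jt^2}+\frac\Gamma{N_jt\varepsilon}+\frac\alpha t.$$

*Proof.* The claim is trivial for $t>1$. Otherwise let $p_f=\mathbb P_{X,a}(|f-f^\circ|>4t)$ and $\xi=\xi_i(f,f^\circ)$. From (4.2) and Lemma B.1,
$$\mathbb E\xi\ge tp_f-4K\alpha,\qquad\mathbb E\xi^2\le4p_f.$$
Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{-t\xi/8}\le\exp\big(-\tfrac t8(tp_f/2-4K\alpha)\big).$$
By Markov's inequality and a union bound, with probability $1-\alpha$ every $f\in\mathcal F$ satisfies
$$\sum_i\xi_i(f,f^\circ)\ge N_jtp_f/2-Q,\qquad Q:=4KN_j\alpha+8\Gamma/t.$$

The loss of $f$ is therefore at least $N_jtp_f/2-Q$. Since $\xi_i(f,g)=-\xi_i(g,f)$, the loss of $f^\circ$ is at most $Q$. With probability $1-\alpha$, the exponential mechanism then gives $N_jtp_{\hat f_j}/2\le2Q+8\Gamma/\varepsilon$. Finally, $\mathbb P(|\hat f_j-f^*|>5t)\le p_{\hat f_j}+2K\alpha$. ∎

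We now prove Lemma 4.1. Since $\Delta_j\ge h$ in every phase, the phases use at most $2n/3$ rounds. If there is any phase, then $h<R$, and (4.1) gives
$$h^5\ge R^2/n,\qquad h^4\ge R^2/(n\varepsilon).$$
In particular $nh^2/\Delta_j^2\ge4$, so $N_j\ge nh^2/(4\Delta_j^2)$.

Let $\mathcal B_j$ be the set of $x$ for which $|\hat f_j(x,a)-f^*(x,a)|>10\beta\Delta_j$ for some $a\in S_j(x)$. Definition 4.1 gives $\mathbb P(\mathcal B_0)\le K\alpha$. Each arm of $S_j(x)$ is played with probability at least $1/K$. So for $j\ge1$, Lemmas B.1 and B.2 give
$$\Delta_j\mathbb P(\mathcal B_j)\lesssim\frac{\Lambda^2R^2}{nh^2}\Big(\frac1{\Delta_j}+\frac1\varepsilon\Big)+\alpha\lesssim\Lambda^2h^2.$$

Let $j\ge1$. If $x\notin\mathcal B_0\cup\dots\cup\mathcal B_{j-1}$, induction shows that $S_j(x)$ contains an optimal arm and that all its arms have gap at most $80\beta\Delta_j$. If instead the first of these sets containing $x$ is $\mathcal B_i$ with $i\ge1$, then all arms of $S_j(x)\subseteq S_i(x)$ have gap at most $80\beta\Delta_i$.

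By (B.1), every policy $\pi'$ supported on $S_j$ therefore satisfies
$$\operatorname{reg}(\pi')\lesssim\Delta_j^2+\alpha+\sum_{1\le i<j}\Delta_i\mathbb P(\mathcal B_i)\lesssim\Delta_j^2+\Lambda^3h^2.$$
There are $O(\Lambda)$ phases, $N_j\Delta_j^2\le nh^2$, and the last set has $\Delta_j\le h$. This proves the first two claims.

If $40\beta R<\omega$, then $S_1(x)=\{a\}$ on $U_a\setminus\mathcal B_0$. Removing $\mathcal B_0$ changes a second moment matrix by at most $dK\alpha$ in operator norm. So $\pi$ is well-conditioned. ∎

### B.2 Proof of Lemma 4.2

There are $e^{O(\Lambda^2)}$ candidates. In Step 1, $h^2=\max\{n^{-2/5},(n\varepsilon)^{-1/2}\}$. By increasing $C_1$, we make $\eta$ smaller than any given constant. We also make $n\eta$ and $n/d$ larger than any given multiple of $\Lambda^2/\varepsilon$.

**A good candidate exists.** Take $f^\circ$ from Lemma B.1. Outside a set of probability $2K\alpha$, it is within $\omega/8$ of $f^*$ for every arm. Outside that set, $\pi_{f^\circ}=a$ on $U_a$, and $\pi$ has gap at least $\omega/4$ on $\mathcal M(f^\circ,K_{\rm opt})$. Hence, for $a\in K_{\rm opt}$,
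$$\mathbb P(\mathcal M(f^\circ,K_{\rm opt}))\le5\eta/\omega,\qquad\mathbb E[XX^\top\mathbf 1\{\pi_{f^\circ}(X)=a\}]\succeq(\lambda u/2)I.$$
By the scalar and matrix Chernoff bounds, $(f^\circ,K_{\rm opt})$ has loss at most zero. The selected pair then has loss $O(\Lambda^2/\varepsilon)$. So its count is at most $11n\eta/\omega$, and its empirical eigenvalues are at least $n\lambda u/8$.

**Bad candidates are excluded.** A candidate with $\mathbb P(\mathcal M(f,A))>22\eta/\omega$ has such a small count with probability $e^{-\Omega(n\eta)}$.

Next suppose that $\mathbb E[(v^\top X)^2\mathbf 1\{\pi_f(X)=a\}]<\lambda u/16$ for some $a\in A$ and some unit vector $v$. The corresponding empirical sum has terms in $[0,d]$. It reaches $n\lambda u/8$ with probability $e^{-\Omega(n/d)}$. A union bound excludes both kinds of candidate.

**Consequences.** The selected pair has $\operatorname{reg}(\pi_f)\le\eta+44\eta/\omega$. For $a\in K_{\rm opt}$, we have $\mathbb P(\pi(X)=a)\ge u-\eta/\omega>22\eta/\omega$, so $a\in A$. For $a\in A$, the eigenvalue bound with $v=e_1$ gives $\mathbb P(\pi_f(X)=a)\ge\lambda u/16$. Since $\operatorname{reg}(\pi_f)$ is small, this rules out $a\in K_{\rm sub}$. ∎

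### B.3 Proof of Lemma 4.3

**The linear part of the error.** By matrix Chernoff, $V=\sum_i\phi_i\phi_i^\top\succeq cnI$. Let $\kappa_i=\zeta'(\phi_i^\top\theta^*)$ if $\gamma>0$, and $\kappa_i=\mu$ otherwise. Define
$$H=\sum_i\kappa_i\phi_i\phi_i^\top\succeq\mu V,\qquad g=H^{-1}\sum_i\phi_i\big(y_{i,a_i}-\zeta(\phi_i^\top\theta^*)\big),\qquad\theta'=\theta^*+g.$$
Condition on the contexts. For $\|x\|_2^2\le d$,
$$\sum_i(x^\top H^{-1}\phi_i)^2\le x^\top H^{-1}x/\mu\lesssim d/n.$$
Hoeffding's inequality gives
$$|x^\top g|\le s:=C\sqrt{d\Lambda/n}\quad\text{with probability }1-\alpha^2/2.\tag{B.2}$$
We may thus assume that $|\phi_i^\top g|\le s\le1/2$ for all $i$.

**The remainder.** By the definition of $g$,
$$\nabla\mathcal L_{\mathcal D}(\theta')=\sum_i\phi_i\big[\zeta(\phi_i^\top\theta')-\zeta(\phi_i^\top\theta^*)-\kappa_i\phi_i^\top g\big].$$
Each bracket is $O(s^{1+\gamma})$ by regularity. Whenever $\|v\|_2\le1/(2\sqrt d)$, all values $\phi_i^\top(\theta'+v)$ lie in $[-2,2]$, where $\zeta$ has slope at least $\mu$.

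Any record contributes a gradient of norm $O(\sqrt d)$. Let $\mathcal D'$ differ from $\mathcal D$ in at most $k$ records, and write $\|v\|_V^2=v^\top Vv$. For such $v$, Cauchy–Schwarz gives
$$\langle\nabla\mathcal L_{\mathcal D'}(\theta'+v),v\rangle\ge\mu\|v\|_V^2-C\sqrt n\,s^{1+\gamma}\|v\|_V-Ck\sqrt d\,\|v\|_2.$$
The right side is positive when $\|v\|_2=\rho_k:=C'(s^{1+\gamma}+k\sqrt d/n)$.

For $k\le k_0:=\lceil2\log(2/(\delta\alpha))/\varepsilon\rceil$, the choice of $n_1$ ensures that $\rho_k<1/(2\sqrt d)$ and $kd\le cn/2$. By convexity, $\mathcal L_{\mathcal D'}$ has a minimizer, and all its minimizers lie within $\rho_k$ of $\theta'$. The records shared with $\mathcal D$ make it $(\mu cn/2)$-strongly convex on the ball of radius $1/(2\sqrt d)$ around $\theta'$. So the minimizer is unique.

**Stability.** Take two neighboring datasets within distance $k_0$ of $\mathcal D$. Their gradients differ by $O(\sqrt d)$, so by strong convexity their minimizers differ by at most $C_3\sqrt d/n$. Thus $\mathcal D$ is at distance at least $k_0$ from every unstable dataset. The test passes with probability $1-\alpha$.

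**The pilot.** Put $v=\theta'-\hat\theta(\mathcal D)$. Then $\|v_a\|_1\le\sqrt d\,\rho_0\le R_n$ and $\tilde\theta+v-\theta^*=g+Z$.

For each context $x$ and arm $a$, (B.2) and the Gaussian tail bound give $|x^\top(g_a+Z_a)|\le w_n$ with probability $1-\alpha^2$. Fubini's theorem and Markov's inequality now give Definition 4.1 with probability $1-K\alpha$. ∎

### B.4 Proof of Theorem 4.1

Consider Fit on two neighboring datasets. If their values of $\hat\theta$ differ by at most $\sigma$, compose the Laplace and Gaussian guarantees, each with parameter $\varepsilon/2$. Otherwise both datasets are unstable, and both outputs are zero with probability at least $1-\delta$. So Fit is $(\varepsilon,\delta)$-DP. Every other release is an exponential mechanism.

The rounds are divided into batches whose endpoints do not depend on the data, and each batch enters one release. Given the earlier releases and the exploration coins, changing one record changes one observation in its batch. The sequence of releases is therefore $(\varepsilon,\delta)$-DP. Each action depends only on earlier releases, the current context and fresh coins, which gives JDP. ∎

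### B.5 Proof of Theorem 4.2

For $n\ge n_1$ we have $R_n\le1$ and $40\beta R_n<\omega$. Every call to Eliminate has $n\le T$ and $h\ge n^{-1/2}$. Lemmas 4.1–4.3 thus apply inductively. They fail with total probability $O(\alpha\Lambda\log T)$, which contributes $\tilde O(1)$ to the expected regret.

Repair and Fit cost at most a constant times the bound for the preceding call to Eliminate. There are $O(\log T)$ calls, so it suffices to show that $nh^2=\tilde O(\Psi_\gamma)$ in each. Note that $d\le D^{3/5}\le M$ and $\min\{T,D\}^{3/5}\le\Psi'$.

**The first call.** Let $n'=\min\{T,D+d^{4/3}/\varepsilon\}$. Then
$$nh^2=\tilde O\big(n'^{3/5}+\min\{n',\sqrt{n'/\varepsilon}\}\big),$$
and the minimum is at most $\Psi''$. If $n'\le2D$, then $n'^{3/5}\lesssim\Psi'$. Otherwise $d^{5/3}\le n'\le2d^{4/3}/\varepsilon$, which gives $n'^{3/5}\le n'd^{-2/3}\lesssim\min\{n',\sqrt{n'/\varepsilon}\}$.

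**Later calls.** Now $T\ge n\ge D+d^{4/3}/\varepsilon$. Hence $\Psi'\ge d$ and $\Psi''\gtrsim\sqrt{D/\varepsilon}+d^{2/3}/\varepsilon$. With $r=(D/n)^{(1+\gamma)/2}\le1$, equation (4.1) gives
$$nh^2=\tilde O\Big(d+\frac{d^2}{n\varepsilon^2}+\sqrt{\frac{nr^2}\varepsilon}+\min\{nr^2,n^{3/5}r^{4/5}\}\Big).$$
The second term is at most $d^{2/3}/\varepsilon$. The third is at most $\sqrt{D/\varepsilon}$, because $nr^2\le D$. In the last term,
$$nr^2=d^{2+\gamma}n^{-\gamma},\qquad n^{3/5}r^{4/5}=d^{(4+2\gamma)/5}n^{(1-2\gamma)/5}.$$
The first expression is nonincreasing in $n$, the second is nondecreasing, and both equal $M$ at $n=M^3$. So their minimum is at most $M$. Since $n\le T$ and $r\le1$, it is also at most the other two entries of $\Psi'$. ∎

### B.6 Proof of Corollary 4.1

For (a), it remains to check that $\Psi_{1/2}\lesssim\Phi$. Here $\Psi'=\min\{T^{3/5},d\}$. The only additional term is $\min\{T,\sqrt{T'/\varepsilon}\}$, where $T'=\min\{T,d^{5/3}\}$. If $T'\le d^{4/3}/\varepsilon$, it is at most the second term of $\Phi$. Otherwise it is at most $T'd^{-2/3}\le T'^{3/5}$, which is the first term.

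Part (b) follows from Theorems 3.2 and 4.2. So does the first claim of (c), with (a) covering $\gamma=1/2$. For $T\ge d^6/\varepsilon$ we have $\Psi'=M$. Inequality (A.4) and $Dd^{-2/3}\le M$ then give $\Psi_\gamma\asymp M+d^{2/3}/\varepsilon$. ∎
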